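# Collapsing a Nyström Ensemble

Claude

*Autonomous unpublished manuscript*

Kernel matrices of large data sets are often too big to store or factor. The Nyström method [18] replaces such a matrix $K$ by a low-rank approximation computed from $l$ of its columns. The Ensemble Nyström algorithm of Kumar, Mohri and Talwalkar [11] draws $p$ uniform samples of $l$ columns, computes one approximation, or *expert*, from each, and averages them. The average can be far more accurate than any one expert, because different experts fail in different directions.

This paper asks how many columns a single Nyström approximation needs in order to be as accurate as the ensemble *in all directions at once*. For one fixed direction $l$ columns suffice, since some expert is at least as good as the average. For all directions, the obvious choice is to keep all $pl$ sampled columns, and as $p$ grows this is the whole matrix.

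We show that the answer does not depend on $p$. For every kernel matrix and every $\varepsilon\in(0,1]$, there is a set $T$ of columns whose Nyström approximation $\widetilde K_T$ satisfies

$$0\preceq K-\widetilde K_T\preceq(1+\varepsilon)\,\mathbb E\big[K-\widetilde K^{ens}\big],\qquad |T|\le\min\{18,\ 1+O(\varepsilon^{1/11})\}\,\frac l\varepsilon. \tag{1}$$

The same $T$ serves every number of experts and every fixed choice of convex weights. There is no logarithmic factor and no assumption on coherence or spectrum, and the leading constant 1 is optimal. Because (1) holds in the semidefinite order, it controls the spectral, Frobenius and entrywise errors simultaneously.

Sect. 1 fixes notation and describes a one-pass rule for selecting columns. In Sect. 2.1 we show that this rule sparsifies any decreasing matrix-valued set function with rank-one steps. Sect. 2.2 obtains the optimal constant, Sect. 2.3 proves (1), and Sect. 2.4 treats weights learned from the data. The examples of Sect. 3 show that (1) is tight, and that it fails by a factor of order $\log l$ when the experts are chosen arbitrarily instead of sampled. Open questions appear in Sect. 4 and earlier work in Sect. 5.

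## 1 Algorithms

Let $K=X^\top X\in\mathbb R^{n\times n}$ be symmetric positive semidefinite (SPSD), and let $x_1,\dots,x_n$ be the columns of $X$. We write $A\preceq B$ when $B-A$ is SPSD, and $\|\cdot\|$ for the Euclidean norm. For $T\subseteq[n]$, let $P_T$ be the orthogonal projection onto the span of $\{x_i:i\in T\}$ and let $Q_T=I-P_T$. We abbreviate $T\cup\{i\}$ to $T+i$ and $P_Tv=0$ to $v\perp T$. Let $y_i(T)=Q_Tx_i/\|Q_Tx_i\|$, with $y_i(T)=0$ if $Q_Tx_i=0$. Then

$$P_{T+i}=P_T+y_i(T)y_i(T)^\top. \tag{2}$$

All constants implicit in $O(\cdot)$ are absolute.

### 1.1 Standard Nyström method

Let $C$ consist of the columns of $K$ indexed by $T$, and let $W$ be the corresponding principal submatrix. The Nyström approximation is $\widetilde K_T=CW^+C^\top$, with error

$$K-\widetilde K_T=X^\top Q_TX.$$

The rank-$k$ variant replaces $W$ by its best rank-$k$ approximation $W_k$. Since $W_k^+\preceq W^+$, this can only increase the error matrix.

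### 1.2 Ensemble Nyström

Let $S_1,\dots,S_p$ be random sets, each uniformly distributed over the $l$-subsets of $[n]$. They may be disjoint, as in [11], or independent. If $\widetilde K_r$ is the rank-$k$ expert built from $S_r$, the ensemble is $\widetilde K^{ens}=\sum_r\mu_r\widetilde K_r$, where $\mu$ lies in the probability simplex $\Delta$. For fixed weights,

$$\mathbb E\big[K-\widetilde K^{ens}\big]\succeq X^\top\,\mathbb E[Q_{S_1}]\,X. \tag{3}$$

The right side is the limiting error of the uniform average of infinitely many independent, untruncated experts. It is the benchmark that we will match.

### 1.3 Barrier selection

A *Bernoulli sample* is a random set $S\subseteq[n]$ that contains each $i$ independently, with probability $\pi_i$. A map $F$ from subsets of $[n]$ to SPSD matrices is *unit-decreasing* if $F(T)-F(T+i)$ is always SPSD of rank at most one. By (2), $F(T)=Q_T$ is an example.

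Fix $\beta>1$ and normalize $F$ by a congruence so that $\mathbb EF(S)=\beta^{-2}I$. Put

$$\alpha=\frac1{\beta-1},\qquad \phi(M)=\operatorname{tr}(I-M)^{-1}.$$

Start with $T=\emptyset$. For $i=1,\dots,n$, let $S_{>i}=S\cap\{i+1,\dots,n\}$ and form

$$M_0=\mathbb EF(T\cup S_{>i}),\qquad M_1=\mathbb EF((T+i)\cup S_{>i}),\qquad M=(1-\pi_i)M_0+\pi_iM_1.$$

Add $i$ to $T$ if and only if

$$\phi(M)-\phi(M_1)\ \ge\ \alpha\big(1-(1+\alpha)\pi_i\big). \tag{4}$$

The rule requires exact expectations. We use it to prove that good column sets exist and make no claim about its running time.

## 2 Theoretical Analysis

We begin with two tools. The first turns semidefinite domination into a variance bound. Given a random set $S$, call a random vector $f$ an *$S$-witness* for $v$ if $f\perp S$ almost surely and $\mathbb Ef=v$. Let $H_S(v)$ be the infimum of $\mathbb E\|f-v\|^2$ over all witnesses, with $\inf\emptyset=\infty$.

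**Lemma 1.** *Let $\bar Q=\mathbb EQ_S$.*

*(a) A witness for $v$ exists if and only if $v=\bar Qa$ for some $a$. In that case $f=Q_Sa$ is an optimal witness, and every witness $g$ satisfies*

$$\mathbb E\langle g-v,f-v\rangle=H_S(v)=v^\top\bar Q^+v-\|v\|^2.$$

*(b) $Q_T\preceq(1+\varepsilon)\bar Q$ if and only if $H_S(v)\le\varepsilon\|v\|^2$ for all $v\perp T$.*

*(c) If $S$ contains independent random sets $A_1,\dots,A_j$, then $H_S\ge\sum_tH_{A_t}$.*

*Proof.* (a) If $\bar Qz=0$, then $Q_Sz=0$ almost surely, so $z$ is orthogonal to every witness and hence to its mean. Conversely, if $v=\bar Qa$, then $f=Q_Sa$ is a witness. Any witness $g$ has $\mathbb E\langle g,f\rangle=\mathbb E\langle g,a\rangle=\langle v,a\rangle$. Thus $\mathbb E\langle g-v,f-v\rangle$ does not depend on $g$, and Cauchy–Schwarz shows that $f$ is optimal.

(b) Both statements say that the range of $Q_T$ lies in that of $\bar Q$ and that $Q_T\bar Q^+Q_T\preceq(1+\varepsilon)I$.

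(c) If $g$ is an $S$-witness, then $\mathbb E[g\mid A_t]$ is an $A_t$-witness. The vectors $\mathbb E[g\mid A_t]-v$ are projections of $g-v$ onto mutually orthogonal subspaces of $L^2$. Apply Bessel's inequality. ∎

The second tool is a form of the lower barrier step of [1], which we prove in order to keep the exact constant.

**Lemma 2.** *Let $\Sigma=\sum_iw_iy_iy_i^\top$ with $w_i\ge0$, and let $\varepsilon>0$. One can choose at most $\operatorname{tr}\Sigma/\varepsilon$ of the $y_i$ so that $v^\top\Sigma v\le\varepsilon\|v\|^2$ for every $v$ orthogonal to them.*

*Proof.* Let $m=\lfloor\operatorname{tr}\Sigma/\varepsilon\rfloor$ and divide $\Sigma$ by $(m+1)\varepsilon$, so that $\operatorname{tr}\Sigma<1$. After $t$ steps, let $E$ be the orthogonal complement of the chosen vectors, and let $\sigma_s$ be the eigenvalues of the compression of $\Sigma$ to $E$. We maintain

$$t\sigma_s<1\ \text{ for all } s,\qquad \sum_s\frac{\sigma_s}{1-t\sigma_s}<1.$$

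This holds for $t=0$. It implies $(t+1)\sigma_s<1$, which at $t=m$ is the claim.

If all $\sigma_s$ vanish we are done. Otherwise let $G$ be the inverse of the compression of $I-(t+1)\Sigma$ to $E$, extended by zero, and let $a_s=\sigma_s/(1-(t+1)\sigma_s)$. We have $\sum_iw_iy_i^\top Gy_i=\sum a_s$ and $\sum_iw_iy_i^\top G\Sigma Gy_i=\sum a_s^2$. Hence some $y=y_i$ with $Gy\ne0$ satisfies

$$\frac{y^\top G\Sigma Gy}{y^\top Gy}\ge\frac{\sum a_s^2}{\sum a_s}.$$

Choosing $y$ replaces $G$ by $G-Gyy^\top G/(y^\top Gy)$, so the maintained sum at time $t+1$ is at most $\sum a_s-\sum a_s^2/\sum a_s$. This is less than 1, because $a_s/(1+a_s)=\sigma_s/(1-t\sigma_s)$ and

$$\Big(\sum a_s\Big)^2\le\sum\frac{a_s}{1+a_s}\,\sum a_s(1+a_s)<\sum a_s+\sum a_s^2.\qquad∎$$

### 2.1 Decreasing matrix functions

The matrix $\mathbb EQ_S$ is not a sum of contributions from individual columns, so Lemma 2 does not apply to it. The next theorem needs no additive structure.

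**Theorem 1.** *Let $F$ be unit-decreasing and let $S$ be a Bernoulli sample with $\mathbb E|S|\le u$. For every $\beta>1$ there is a set $T$ with*

$$|T|\le\frac{\beta+1}{\beta-1}\,u\qquad\text{and}\qquad F(T)\preceq\beta^2\,\mathbb EF(S).$$

*In particular, for $\varepsilon\in(0,1]$ the factor $1+\varepsilon$ is attained with $|T|\le6u/\varepsilon$.*

*Proof.* We may assume that $\mathbb EF(S)$ is invertible: replace $F$ by $F+\eta I$ and let $\eta\downarrow0$, using that there are finitely many sets $T$. Run the rule of Sect. 1.3. At step $i$ the current matrix $M$ is replaced by $M_1$ if $i$ is added and by $M_0$ otherwise. Let $c=(1+\alpha)\pi_i$. We claim that the current matrix stays $\prec I$ and that $\phi+\alpha|T|$ increases by at most $\alpha c$.

Since $0\preceq M_1\preceq M\prec I$, the number $\delta=\phi(M)-\phi(M_1)$ is nonnegative. If $i$ is added, the increase is $\alpha-\delta\le\alpha c$ by (4).

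Otherwise $\delta<\alpha(1-c)$, so $c<1$ and $\delta<\alpha$. Let $B=I-M_1$, and let $(\lambda_s,w_s)$ be orthonormal eigenpairs of $Y=B^{-1/2}(M-M_1)B^{-1/2}$. Then $0\le\lambda_s<1$, and $b_s=w_s^\top B^{-1}w_s\ge1$ because $B\preceq I$. With $z_s=\lambda_s/(1-\lambda_s)$ we have $\delta=\sum_sb_sz_s$, so every $z_s<\alpha$. It follows that

$$1-\pi_i-\lambda_s=(1-\lambda_s)\big(1-\pi_i(1+z_s)\big)\ge(1-\lambda_s)(1-c)>0.$$

As $I-M_0=B^{1/2}\big(I-Y/(1-\pi_i)\big)B^{1/2}$, we obtain $M_0\prec I$ and

$$\phi(M_0)-\phi(M_1)=\sum_s\frac{b_s\lambda_s}{1-\pi_i-\lambda_s}\le\frac\delta{1-c}.$$

Hence $\phi(M_0)-\phi(M)\le\delta c/(1-c)\le\alpha c$, which proves the claim.

At the end, $F(T)\prec I=\beta^2\mathbb EF(S)$ and

$$\phi(F(T))+\alpha|T|\le\phi(\beta^{-2}I)+\alpha(1+\alpha)u.$$

Now $F(\emptyset)\succeq\beta^{-2}I$, and $F(\emptyset)-F(T)$ has rank at most $|T|$. So at most $|T|$ eigenvalues of $F(T)$ lie in $[0,\beta^{-2})$, which gives $\phi(F(T))\ge\phi(\beta^{-2}I)-|T|/(\beta^2-1)$. Therefore

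$$|T|\le\frac{\alpha(1+\alpha)\,u}{\alpha-1/(\beta^2-1)}=\frac{\beta+1}{\beta-1}\,u.\qquad∎$$

### 2.2 The optimal constant

As $\varepsilon\to0$, Theorem 1 uses $(4+o(1))u/\varepsilon$ columns. For projections, the 4 can be replaced by 1. We apply Theorem 1 twice, at a cost of only $o(u/\varepsilon)$ columns, to bound $H_S$ by a sum over individual columns. Lemma 2 then selects the remaining columns.

**Theorem 2.** *Let $S$ be a Bernoulli sample with $\mathbb E|S|\le u$, and let $\varepsilon\in(0,1]$. There is a set $T$ with $|T|\le(1+O(\varepsilon^{1/10}))\,u/\varepsilon$ and $Q_T\preceq(1+\varepsilon)\mathbb EQ_S$.*

*Proof.* Let $\eta=\varepsilon^{1/10}$. By Theorem 1 we may assume $\eta\le1/20$. Put

$$j=\lceil\eta^{-3}\rceil,\qquad\Lambda=\eta/\varepsilon=\eta^{-9}\ge j.$$

*Step 1: a preliminary set.* Let $S'$ be a Bernoulli sample with probabilities $\pi_i'=\min(1,j\pi_i)$. Theorem 1 gives a set $A_0$ with $|A_0|\le6j^2u$ and $Q_{A_0}\preceq(1+1/j)\mathbb EQ_{S'}$. Consequently $\mathbb E\|P_{S'}z\|^2\le\|z\|^2/j$ for all $z\perp A_0$.

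Draw independent copies $A_1,\dots,A_{j^2}$ of $S'$, and set

$$e_i=\Big\|\mathbb E\,y_i(S')y_i(S')^\top-\frac1{j^2}\sum_{t=1}^{j^2}y_i(A_t)y_i(A_t)^\top\Big\|_F.$$

The summands have Frobenius norm at most 1, so $\mathbb Ee_i\le1/j$. By Markov's inequality we can fix an outcome with $\sum_{t\ge1}|A_t|\le3j^3u$ and $\sum_i\pi_ie_i\le3u/j$. Let $T_0=\bigcup_{t\ge0}A_t$, so that $|T_0|\le9j^3u$, and write $y_i=y_i(T_0)$.

If $z\perp T_0$, then $|\langle z,y_i(A_t)\rangle|\le\|P_{T_0+i}z\|=|\langle z,y_i\rangle|$. Together with (2), this yields

$$\mathbb E\|P_{S'+i}z\|^2\le\langle z,y_i\rangle^2+(1/j+e_i)\|z\|^2\qquad(z\perp T_0). \tag{5}$$

*Step 2: a nearly linear witness.* Let $S''$ be a Bernoulli sample with $\pi_i''=1$ on $T_0$ and $\pi_i''=\min(1,\Lambda(1+je_i)\pi_i)$ elsewhere. Its expected size is at most $|T_0|+4\Lambda u$. Theorem 1 with $\beta=3$ gives a set $T_1$ with $Q_{T_1}\preceq9\,\mathbb EQ_{S''}$ and

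$$|T_0|+|T_1|=O(\Lambda u)=O(\eta u/\varepsilon). \tag{6}$$

Fix a unit vector $v\perp T_0\cup T_1$. By Lemma 1 it has an $S''$-witness $g$, which is a function of $S''$, with $\mathbb E\|g-v\|^2\le8$.

Couple $S\subseteq S'\subseteq S''$ using one independent uniform variable per index. Let $\mathcal I=\{i:0<\pi_i''<1\}$. For $i\in\mathcal I$ we have $0<\pi_i<1/\Lambda$, and we define

$$\chi_i=\frac{\mathbf 1_{i\in S}-\pi_i}{1-\pi_i},\qquad w_i=\mathbb E\chi_i^2=\frac{\pi_i}{1-\pi_i}.$$

Define $\chi_i',w_i'$ and $\chi_i'',w_i''$ in the same way from $S'$ and $S''$. Then $w_i'\ge jw_i$ and $w_i''\ge\Lambda(1+je_i)w_i$. Moreover,

$$\mathbb E[\chi_i''\mid S]=\chi_i,\qquad \mathbb E[\chi_i\mid S']=\frac{w_i}{w_i'}\chi_i'. \tag{7}$$

Indeed, in each identity both sides are mean-zero functions of one indicator, and they agree when $i\in S$, respectively when $i\notin S'$.

Expand $g$ in orthogonal products:

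$$g=v+\sum_{\emptyset\ne J\subseteq\mathcal I}g_J\prod_{i\in J}\chi_i'',\qquad \sum_{J\neq\emptyset}\|g_J\|^2\prod_{i\in J}w_i''\le8.$$

Write $g_i=g_{\{i\}}$. The vector $v+g_i=\mathbb E[g\mid i\in S'']$ is orthogonal to $T_0+i$, so

$$g_i\perp T_0,\qquad\langle g_i,y_i\rangle=-\langle v,y_i\rangle. \tag{8}$$

The vector $\mathbb E[g\mid S]$ is an $S$-witness for $v$. By (7) it equals $v+h_1+h_2$, where $h_1=\sum_ig_i\chi_i$ and $h_2=\sum_{|J|\ge2}g_J\prod_{i\in J}\chi_i$. Comparing $w_i$ with $w_i''$ gives

$$\mathbb E\|h_1\|^2\le\sum_i(1+je_i)w_i\|g_i\|^2\le\frac8\Lambda,\qquad\mathbb E\|h_2\|^2\le\frac8{\Lambda^2}. \tag{9}$$

*Step 3: an additive bound.* Let $H=H_S(v)$, which is finite by Step 2, and let $f=Q_Sa$ be the optimal witness. Since $S\subseteq S'$, we have $Q_{S'}(f-v)=Q_{S'}(a-v)$, whose distribution depends only on that of $S'$. Under a different coupling, $S'$ contains $j$ independent copies of $S$. The average of $P_Sa$ over these copies lies in the range of $P_{S'}$, and it has mean $a-v$ and variance $H/j$. Hence $\mathbb E\|Q_{S'}(f-v)\|^2\le H/j$.

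By Lemma 1(a),

$$H=\mathbb E\langle P_{S'}h_1,f-v\rangle+\mathbb E\langle h_1,Q_{S'}(f-v)\rangle+\mathbb E\langle h_2,f-v\rangle.$$

Cauchy–Schwarz and (9) now give

$$\sqrt H\le\big(\mathbb E\|P_{S'}h_1\|^2\big)^{1/2}+\sqrt{\frac8{j\Lambda}}+\frac{\sqrt8}\Lambda. \tag{10}$$

Given $S'$, the $\chi_i$ are independent, with means as in (7). The conditional variance of $\chi_i$ is a constant multiple of $\mathbf 1_{i\in S'}$ with expectation at most $w_i$. The law of $S'$ given $i\in S'$ is that of $S'+i$. Splitting $h_1$ into its conditional mean and the remainder, and then using (5), (8) and (9), we get

$$\mathbb E\|P_{S'}h_1\|^2\le\sum_i\frac{w_i^2}{w_i'}\|g_i\|^2+\sum_iw_i\,\mathbb E\|P_{S'+i}\,g_i\|^2\le v^\top\Sigma v+\frac{16}{j\Lambda},$$

where $\Sigma=\sum_{i\in\mathcal I}w_iy_iy_i^\top$ does not depend on $v$. Since $\Lambda\ge j$ and $j\Lambda\ge1/(\eta^2\varepsilon)$, inequality (10) becomes

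$$\sqrt{H_S(v)}\le\sqrt{v^\top\Sigma v}+10\eta\sqrt\varepsilon. \tag{11}$$

*Step 4: selection.* We have $\operatorname{tr}\Sigma\le u/(1-1/\Lambda)$. Lemma 2 with tolerance $(1-10\eta)^2\varepsilon$ selects a set $T_2$ of at most $(1+O(\eta))u/\varepsilon$ indices. Let $T=T_0\cup T_1\cup T_2$. A unit vector $v\perp T$ is orthogonal to $y_i$ for each $i\in T_2$, so $H_S(v)\le\varepsilon$ by (11). Lemma 1(b) and (6) complete the proof. ∎

### 2.3 Ensemble Nyström with fixed weights

An expert uses exactly $l$ columns, whereas a Bernoulli sample is occasionally much smaller, and those rare outcomes can dominate its mean error. A change of inner product removes this difficulty.

**Theorem 3.** *Let $S$ consist of $l$ indices drawn uniformly without replacement, or independently from any one distribution on $[n]$. For every SPSD matrix $K$ and $\varepsilon\in(0,1]$ there is a set $T$ with*

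$$K-\widetilde K_T\preceq(1+\varepsilon)\,\mathbb E\big[K-\widetilde K_S\big],\qquad|T|\le\min\{18,\ 1+O(\varepsilon^{1/11})\}\,\frac l\varepsilon.$$

*Proof.* The number $z^\top(K-\widetilde K_T)z$ is the minimum of $(z-c)^\top K(z-c)$ over vectors $c$ supported on $T$. It is therefore the limit of its values for $K+\eta I$ as $\eta\downarrow0$, so we may assume that $X$ is square and invertible. We may also assume that no index belongs to $S$ almost surely, since otherwise $S$ is deterministic. Then $\bar Q=\mathbb EQ_S$ is invertible, and $H(v)=H_S(v)=v^\top\bar Q^{-1}v-\|v\|^2$ is a nonnegative quadratic form.

Let $\theta\in(0,1]$ and $s=1+\theta+\theta/\varepsilon$. Define a Bernoulli sample $B$ and a count $N$ as follows.

- For sampling without replacement, $B$ contains each index with probability $sl/n$, and $N=|B|$. If $sl>n$, then $T=[n]$ already meets the size bound (13) below.
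- For independent sampling, $B$ is the set of values of $N$ draws, where $N$ is Poisson with mean $sl$.

In both cases $\mathbb E|B|\le sl$ and $\mathbb E[1/(N+1)]\le1/(sl)$. Given $N$, the set $B$ can be coupled to contain $\lfloor N/l\rfloor$ independent copies of $S$.

Let $f$ be a $B$-witness for $v$, and let $v_N=\mathbb E[f\mid N]$. Lemma 1(c) and Jensen's inequality give

$$\mathbb E\big[\|f\|^2+H(f)\mid N\big]\ge\|v_N\|^2+\big(\lfloor N/l\rfloor+1\big)H(v_N)\ge\|v_N\|^2+\frac{N+1}lH(v_N).$$

By Cauchy–Schwarz, $H(v)\le\mathbb E[(N+1)H(v_N)]\;\mathbb E[1/(N+1)]$. Hence

$$\mathbb E\big[\|f\|^2+H(f)\big]\ge\|v\|^2+sH(v). \tag{12}$$

Apply Theorem 1 or Theorem 2, with tolerance $\theta$, to the sample $B$ and the vectors $\bar Q^{1/2}x_i$. We obtain a set $T$ with

$$|T|\le\min\{6,\ 1+O(\theta^{1/10})\}\;l\,\Big(\frac1\varepsilon+1+\frac1\theta\Big). \tag{13}$$

A vector $f$ is orthogonal to $x_i$ exactly when $\bar Q^{-1/2}f$ is orthogonal to $\bar Q^{1/2}x_i$. By Lemma 1, every $v\perp T$ therefore has a $B$-witness $f$ with

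$$\mathbb E\big[\|f\|^2+H(f)\big]\le(1+\theta)\big(\|v\|^2+H(v)\big).$$

Combining this with (12) gives $(s-1-\theta)H(v)\le\theta\|v\|^2$, that is, $H(v)\le\varepsilon\|v\|^2$. So $Q_T\preceq(1+\varepsilon)\bar Q$. The choices $\theta=1$ and $\theta=\varepsilon^{10/11}$ in (13) give the two size bounds. ∎

Theorem 3 and (3) prove (1). By Jensen's inequality, the same set $T$ satisfies

$$\|K-\widetilde K_T\|_\xi\le(1+\varepsilon)\,\mathbb E\|K-\widetilde K^{ens}\|_\xi$$

for every norm $\|\cdot\|_\xi$ that is monotone on SPSD matrices. This includes all unitarily invariant norms and the largest absolute entry.

### 2.4 Ensemble Nyström with learned weights

The exponential weight method of [11] chooses $\mu$ after inspecting the experts, so (3) no longer applies. We show that any such choice can be matched with $O(l/\varepsilon)$ columns plus a number that is independent of $l$ and polylogarithmic in $p$.

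**Theorem 4.** *Let the weights $\mu\in\Delta$ depend arbitrarily on $K$, the samples and any additional randomness. For every $\varepsilon\in(0,1]$ there is a set $T$ with*

$$K-\widetilde K_T\preceq(1+\varepsilon)\,\mathbb E\big[K-\widetilde K^{ens}\big],\qquad|T|=O\bigg(\frac l\varepsilon+\Big(\frac{\log2p}\varepsilon\Big)^4\bigg).$$

The proof uses a variant of Talagrand's inequalities [15]. A family $\mathcal A$ of sets is *increasing* if it is closed under taking supersets. Let $\rho_{\mathcal A}(D)$ be the least number of indices that must be added to $D$ to obtain a member of $\mathcal A$.

**Lemma 3.** *Let $D$ be the union of two independent copies of a Bernoulli sample $B$. If $\mathcal A$ is increasing and $a=\Pr[B\in\mathcal A]>0$, then $\mathbb E\,2^{\rho_{\mathcal A}(D)}\le1/a$.*

*Proof.* We use induction on $n$, the case $n=0$ being trivial. Let $a_0\le a_1$ be the probabilities of the sections of $\mathcal A$ in which the index $n$ is absent and present. Put $t=1-\pi_n$ and $y=\min(1/2,1-a_0/a_1)$, so that $a\le a_1(1-ty)$.

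Given $n\in D$, the expectation is at most $1/a_1$. Given $n\notin D$, an event of probability $t^2$, we may add $n$ or not, so it is at most $\min(2/a_1,1/a_0)=1/(a_1(1-y))$. Since $y(1+t)\le1$,

$$\mathbb E\,2^{\rho_{\mathcal A}(D)}\le\frac1{a_1}\Big(1+\frac{t^2y}{1-y}\Big)\le\frac1{a_1(1-ty)}\le\frac1a.\qquad∎$$

*Proof of Theorem 4.* Generate the ensemble, draw $r$ from $\mu$, and let $S^*=S_r$. Then $\mathbb E[K-\widetilde K^{ens}]\succeq X^\top\mathbb E[Q_{S^*}]X$, and the law of $S^*$ is at most $p$ times the uniform law on $l$-subsets. Let $S$ be the union of $j=\lceil47/\varepsilon\rceil$ independent copies of $S^*$. By Lemma 1(b) and (c), it suffices to find $T$ with $Q_T\preceq48\,\mathbb EQ_S$.

By Chebyshev's inequality, a Bernoulli sample with probabilities $\min(1,4l/n)$ has at least $l$ elements with probability at least $1/2$. On that event it contains a uniform $l$-subset. Let $B$ be the union of $j$ independent samples of this kind. Then $\Pr[S\in\mathcal A]\le(2p)^j\Pr[B\in\mathcal A]$ for increasing $\mathcal A$. With $\kappa=j\log_2(2p)$, Lemma 3 provides a Bernoulli sample $D$ such that $\mathbb E|D|\le8jl$ and

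$$\mathbb E\rho_{\mathcal A}(D)\le\kappa+\log_2\frac1{\Pr[S\in\mathcal A]}\qquad\text{for every increasing }\mathcal A. \tag{14}$$

Fix $\eta>0$, let $R=\mathbb EQ_S+\eta I$, and define

$$F(T)=R^{-1/2}Q_TR^{-1/2},\qquad Y(T)=I-16\,(F(T)+16I)^{-1}.$$

The map $Y$ is unit-decreasing, $0\preceq Y\preceq I$, and $\mathbb EY(S)\preceq\mathbb EF(S)/16\preceq I/16$. Let $V$ be spanned by the eigenvectors of $\mathbb EY(D)$ with eigenvalue above $1/4$. Let $d=\dim V$, and let $Y_V$ denote the compression of $Y$ to $V$.

*The subspace $V^\perp$.* Theorem 1, applied to $D$ and the compression of $Y$ to $V^\perp$, gives a set $T_1$ of at most $48jl$ indices for which this compression is $\preceq I/2$.

*The dimension of $V$.* The increasing family $\{T:\operatorname{tr}Y_V(T)\le d/8\}$ contains $S$ with probability at least $1/2$. Adding one index lowers $\operatorname{tr}Y_V$ by at most 1. Thus (14) gives $d/4\le\mathbb E\operatorname{tr}Y_V(D)\le d/8+\kappa+1$, so $d\le8(\kappa+1)$.

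*The subspace $V$.* By the volumetric covering bound, the symmetric contractions on $V$ can be partitioned into at most $L=33^{d^2}$ cells of spectral diameter at most $1/8$. Call a cell *heavy* if it contains $Y_V(S)$ with probability at least $1/(2L)$. The heavy cells have total probability at least $1/2$, so the mean of $Y_V(S)$, conditioned on lying in their union, is $\preceq I/8$. By Carathéodory's theorem, this mean is a convex combination of at most $d^2+1$ matrices $Z_t$ from heavy cells.

Each family $\mathcal A_t=\{T:Y_V(T)\preceq Z_t+I/8\}$ is increasing and contains $S$ with probability at least $1/(2L)$. By (14),

$$\mathbb E\Big[|D|+\sum_t\rho_{\mathcal A_t}(D)\Big]=O(jl+\kappa^4).$$

So some set $T_2$ of size $O(jl+\kappa^4)$ belongs to every $\mathcal A_t$. Averaging the defining inequalities gives $Y_V(T_2)\preceq I/4$.

Let $T=T_1\cup T_2$. The spectral norm of an SPSD matrix is at most the sum of the norms of its two diagonal blocks, so $Y(T)\preceq\frac34I$, that is, $F(T)\preceq48I$. The bound on $|T|$ does not depend on $\eta$, and we let $\eta\downarrow0$. ∎

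## 3 Examples

We report no numerical experiments. Instead we give four matrices that mark the limits of these results.

### 3.1 The leading constant

Let $K=I_n$ with $n=l+\lceil l/\varepsilon\rceil-1$. The limiting ensemble error is $(1-l/n)I$, and $(1+\varepsilon)(1-l/n)<1$. Every proper subset of the columns has spectral error 1. So $T$ must contain all $n\ge l/\varepsilon$ columns, even if only the spectral norm is to be matched. With Theorem 3, the worst-case number of columns in (1) is $(1+o(1))\,l/\varepsilon$ as $\varepsilon\to0$, uniformly in $l$.

### 3.2 The columns must be selected

Let $K$ be block diagonal, with $l$ equally large all-ones blocks. An expert misses a given block with probability less than $1/2$. For any $\varepsilon\le1$, a set satisfying Theorem 3 must therefore meet every block. When the blocks are large, a uniform sample needs about $l\ln l$ columns to do so.

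### 3.3 The experts must be sampled

Fix integers $c,q\ge1$, and let $p=2cq$, $d=\binom{p-1}q$ and $l=2d$. Take orthonormal vectors $b_J$ indexed by the $q$-subsets $J$ of $[p]$. Let $U_r$ be the $d$-dimensional span of those with $r\notin J$. Adjoin $d$-dimensional spaces $Z_1,\dots,Z_p$, orthogonal to each other and to all $b_J$. For $i\in[l]$, define

$$z_{r,i}=(1,i,\dots,i^{d-1})\in Z_r,\qquad u_{r,i}=(i^d,\dots,i^{2d-1})\in U_r,\qquad x_{r,i}=z_{r,i}+\eta u_{r,i}.$$

Let $K$ be the Gram matrix of the $x_{r,i}$, and let expert $r$ use the $r$th group without truncation. By Vandermonde's formula this group spans $Z_r\oplus U_r$. Each $b_J$ thus equals $Xa_J$ for some $a_J$, and uniform weights give

$$a_J^\top(K-\widetilde K^{ens})a_J=\frac qp=\frac1{2c}.$$

Suppose $|T|\le qd$. Choose a $q$-set $J$ containing every $r$ whose group contributes more than $d$ columns to $T$. Any $d$ of the vectors $z_{r,i}$ in a group are linearly independent. So for each $r\notin J$ there is $w_r\in Z_r$ with $\langle w_r,z_{r,i}\rangle=\langle b_J,u_{r,i}\rangle$ on the selected columns of that group. The vector $b_J-\eta\sum_{r\notin J}w_r$ is then orthogonal to $T$.

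For $\eta$ small enough, it follows that $a_J^\top(K-\widetilde K_T)a_J=\|Q_Tb_J\|^2>1/2$ for every such $T$. Since $l\le2^p$, matching this ensemble within the factor $c$ takes more than $qd\ge l\log_2l/(4c)$ columns. In particular, Theorem 4 must depend on $p$: with enough independent experts, learned weights can pick out these groups.

### 3.4 The weights must be convex

For $K=I_{pl}$ and disjoint samples with untruncated experts, the weights $\mu_r=1$ reconstruct $K$ exactly, and a single approximation needs all $pl$ columns. The results therefore do not extend to unconstrained regression weights.

## 4 Summary and Open Questions

However many uniformly sampled experts are averaged, a single Nyström approximation with $(1+o(1))\,l/\varepsilon$ columns matches their expected error within a factor $1+\varepsilon$ in every direction, and this count is optimal. Equivalently, for any Gaussian vector there is one fixed design of that size under which every linear functional has posterior variance at most $1+\varepsilon$ times its average over random designs of size $l$.

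Three questions remain open. With $m\ge l$ columns, the matrix $I_{m+1}$ forces a factor of at least $(m+1)/(m+1-l)$. Is this the exact worst case? Our results settle only the leading term of the excess over 1, as $m/l\to\infty$. Can a set satisfying (1) be found at a cost comparable to that of running the ensemble? Finally, what is the correct dependence on $p$ in Theorem 4?

## 5 Bibliographical and Historical Remarks

The analysis of the Ensemble Nyström method in [11] bounds its error relative to the best rank-$k$ approximation, and Wang and Zhang [16] gave worst-case lower bounds. For determinantal sampling, $\mathbb EQ_S$ has a closed form [12], which was applied to ensembles in [14]. In that case $H_S$ is exactly a weighted sum of the forms $\langle v,x_i\rangle^2$, so classical sparsification applies directly. An approximate formula of the same type holds for sub-Gaussian sketches [6]. Uniform column sampling has no such formula in general, and (11) serves as a substitute.

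Earlier guarantees for a single approximation use the spectrum or the coherence of $K$ as their benchmark. They include bounds for uniform sampling [9], deterministic selection by barriers [2] or interlacing polynomials [3], and the recent spectral bounds for randomly pivoted Cholesky [7, 8]. For example, [8] reaches error $\lambda_{r+1}+t$ with $O((r+\tau_r/t)\log2r)$ columns, where $\tau_r=\sum_{i>r}\lambda_i$ is the eigenvalue tail. Bounds of this kind do not imply (1), even in the spectral norm. If $K$ is the direct sum of an all-ones matrix and an identity, each of order $n/2$, the limiting ensemble has error at most 1 once $l\ge\log_2n$, while that bound requires order $n$ columns to certify constant error. We know of no earlier result in which $O(l)$ columns dominate the mean error matrix of uniform sampling for every $K$.

The potential $\phi$ and the argument of Lemma 2 are due to Batson, Spielman and Srivastava [1]. Their method was extended to sums of matrices of arbitrary rank in [5] and to one-pass selection in [4]. Fixing one coordinate at a time is the method of conditional expectations, used for matrices in [17]. These works concern sums of fixed matrices, whereas Theorem 1 allows an arbitrary unit-decreasing function. The expansion in the proof of Theorem 2 is Hoeffding's decomposition [10], and Step 1 is in the spirit of the conditioning lemma of [13]. Lemma 3 follows the induction method of Talagrand [15].
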